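\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bmu}{{\bar\mu}}
\newcommand{\eps}{\epsilon}
\newcommand{\clip}{\operatorname{clip}}
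\newcommand{\tar}{\mathrm{tar}}
\newcommand{\rf}{\mathrm{ref}}

\title{Near-Optimal Personalized RLHF with General Representations\\
via Moment Matching and Debiasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning from human feedback (RLHF) can be personalized by letting $N$ users share a $k$-dimensional representation and giving each user a linear head. Park, Liu, Kong, Zhang and Ozdaglar (2024) bounded each user's value gap in this model in terms of the joint entropy of all $N$ reward functions. They left open a factor $\sqrt k$ between their upper and lower bounds. We close this gap. For an arbitrary representation class, sampling distribution and smooth preference model, we attain their bound with the joint entropy replaced by the entropy of \emph{one} user's reward class. Their assumptions of a unique representation and of uniform covariance concentration are not needed. With $N_p$ comparisons per user and enough diverse users, the rate is $\sqrt{k/N_p}$, as if the representation were known. For linear representations of $d$-dimensional features, it is $\sqrt{k/N_p+kd/(NN_p)}$ up to a logarithm, and we prove a lower bound that matches both terms. We also show that the factor $\sqrt k$ is a real loss of joint maximum likelihood, even with two candidate representations. Our estimator instead matches clipped moments before and after a Newton step, and a Schur multiplier argument controls the bias of that step.
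\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and then optimizes a policy against it \cite{ouyang}. When users disagree, each of them needs a separate reward model, and no single user supplies enough comparisons to train one. A standard remedy lets the $N$ users share a $k$-dimensional representation from a class $\Psi$, so that only a linear head is specific to each user.

Park et al.\ \cite{park} analyzed this model for an arbitrary class $\Psi$. With $N_p$ comparisons per user, their main result \cite[Theorem 3.1]{park} bounds each user's value gap by a concentrability coefficient times a constant multiple of
\begin{equation}\label{eq:old}
\sqrt{\frac{k\log(\cN_N/\delta)}{NN_p}+\frac{k+\log(N/\delta)}{N_p}} .
\end{equation}
Here $\delta$ is the failure probability and $\cN_N$ is the bracketing number of the rewards of all $N$ users together. The result assumes diverse heads, a representation that is unique up to rotation, and uniform concentration of covariances. Since $\cN_N$ counts $N$ heads, $\log\cN_N$ is at least of order $Nk$ for nondegenerate features and large samples. So \eqref{eq:old} does not fall below $k/\sqrt{N_p}$, however many users there are. Their lower bound is $\sqrt{k/N_p}$, and they left the factor $\sqrt k$ open for linear representations.

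This paper removes that factor for general classes. We attain \eqref{eq:old} with $\cN_N$ replaced by the bracketing number $\cN_1\le\cN_N$ of a \emph{single} user's reward class, without the uniqueness and concentration assumptions. Table~\ref{tab} lists two consequences.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Class $\Psi$ & Park et al.\ \cite{park} & Theorem~\ref{thm:main} & Lower bound (Theorem~\ref{thm:lower})\\
\midrule
Finite & $\dfrac{k^2L}{N_p}+\dfrac{k\log|\Psi|}{NN_p}$ & $\dfrac{k}{N_p}+\dfrac{k(\log|\Psi|+kL)}{NN_p}$ & $\dfrac{k}{N_p}+\dfrac{k\log|\Psi|}{NN_p}$\\[10pt]
Linear & $\dfrac{k^2L}{N_p}+\dfrac{k^2dL}{NN_p}$ & $\dfrac{k}{N_p}+\dfrac{kdL}{NN_p}$ & $\dfrac{k}{N_p}+\dfrac{kd}{NN_p}$\\
\bottomrule
\end{tabular}
\caption{Squared value gap of a given user among diverse users, at constant concentrability and confidence. Here $L=\log(NN_p)$. The lower bounds hold at the sample sizes stated in Theorem~\ref{thm:lower}.}
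\label{tab}
\end{table}

Two obstacles have to be overcome. The first (\textbf{C1}) concerns \textbf{the measure of error}. A user's reward is a linear combination of the labelers' rewards, with coefficients of squared norm about $k/N$. What matters is therefore the error of the worst linear combination, which is an operator norm. A likelihood controls the sum of the users' squared errors, which can be $k$ times larger than the squared operator norm. The second (\textbf{C2}) is \textbf{the nonlinear preference model}. Labels give unbiased information about preference probabilities, and a linear combination of probabilities does not determine the same combination of rewards.

For (\textbf{C1}), we replace the likelihood by moment conditions, indexed by a direction in $\R^N$ and a test function. Clipping each user's contribution separately makes these moments concentrate under any sampling distribution. The model side of each condition is evaluated on the unlabeled pairs of all users, so no union bound over $N$ heads is needed.

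For (\textbf{C2}), we linearize the labels by a Newton step from a pilot estimate. This leaves a bias that is quadratic in the pilot's error and need not cancel across users. Our main step (Lemma~\ref{lem:pilot}) shows that a pilot fitted against \emph{products} of reward functions has a bias no larger than the noise. Monotonicity bounds the squared reward error by the reward error times the probability error. Multiplication by a matrix of rewards then enlarges the probability error only by a constant factor, whatever the value of $k$.

Finally, we show that a change of estimator is necessary. There is a class of two representations on which joint maximum likelihood picks the wrong one and loses order $k/\sqrt{N_p}$ (Theorem~\ref{thm:mle}).

\subsection{Related Works}

\paragraph{Reinforcement Learning from Human Feedback.}
Pessimistic offline RLHF was analyzed for linear rewards in \cite{zhu} and for general reward classes in \cite{zhan}. Our concentrability coefficient and policy selection step come from \cite{zhan,park}. For heterogeneous users, \cite{zhong} and \cite{mukherjee} use a shared representation to optimize a social welfare objective. The subspace bound of \cite{liu} for shared low-rank adaptation is again stated in terms of the bracketing number of all $N$ rewards.

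\paragraph{Representation Learning.}
The diversity condition goes back to \cite{du,trip20,trip21}. For general classes, the analyses in \cite{du,trip20,zhang} fit all tasks jointly and pass from the average error to the error on one task. The bound \eqref{eq:old} is obtained by the same route.

\paragraph{Comparison with Recent Works.}
For \emph{linear} representations, spectral methods give sharp rates of subspace estimation \cite{niu,cck}. The closest result is that of Cai, Chakraborty and Kpotufe \cite{cck}. For binary labels and Gaussian features, their squared subspace error is $kd/(NN_p)$ in our notation, when the heads are diverse and $N_p\gtrsim k$. This has no logarithm and is minimax optimal. Their treatment of the nonlinear link rests on Stein's identity, so it uses both a linear representation and a Gaussian design. We allow any representation class and any design with bounded rewards, and neither result contains the other. Kang \cite{kang} considers general representations under a uniform gap between the best and second-best responses, and obtains exponential convergence with class-dependent constants. We assume no such gap.

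\paragraph{Techniques.}
Several ingredients are classical: minimum distance estimation \cite{yatracos}, truncation for mean estimation \cite{catoni,lugosi}, the one-step Newton correction \cite[Section 5.7]{vdv}, and selection from a net of small local entropy \cite{lecam,birge}. The Cauchy--Schwarz computation in Lemma~\ref{lem:pilot} is the usual proof that a matrix of inner products of bounded vectors is a Schur multiplier \cite{bennett}. The same factorization norm was used in \cite{caizhou} to bound the Frobenius error in one-bit matrix completion. Theorem~\ref{thm:lower} uses Assouad's method \cite{tsybakov}, and Theorem~\ref{thm:mle} is an incidental parameter effect in the sense of \cite{neyman}.

\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$ and $\sigma(t)=1/(1+\exp(-t))$. The $k$-th singular value of $A$ is $\sigma_k(A)$, and $e_1,e_2,\dots$ are the standard basis vectors. For a probability measure $\mu$, let $\mu[g]=\int g\,d\mu$ and $\|g\|_\mu^2=\mu[g^2]$. The letter $c$ denotes a positive constant that may change between occurrences. It depends only on the link $\Phi$ and the reward bound $R_{\max}$ defined below.

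\section{Preliminaries}

\paragraph{Markov Decision Processes.}
We use the model of \cite{park}. A Markov decision process (MDP) has states $\mathcal S$, actions $\mathcal A$, horizon $H$ and trajectories $\mathcal T=(\mathcal S\times\mathcal A)^H$. For a reward $r:\mathcal T\to\R$ and a history-dependent policy $\pi\in\Pi$, the value is $J(\pi;r)=\E_{\tau\sim\pi}[r(\tau)]$. The dynamics are known. User $i$ has an unknown reward $r_i^\star$. Users $1,\dots,N$ are the labelers. User $0$ is a new user, whose data play no part in learning the representation.

\paragraph{Relationship between Preference and Reward Function.}
For a pair $x=(\tau_0,\tau_1)$, put $f_r(x)=r(\tau_0)-r(\tau_1)$ and $f_i^\star=f_{r_i^\star}$. When shown $x$, user $i$ prefers $\tau_0$ with probability $\Phi(f_i^\star(x))$. We record this outcome as $y=1$ and the other as $y=0$. The link $\Phi:\R\to[0,1]$ is known. With $\rho=2R_{\max}$, we assume that on $[-\rho,\rho]$ it is twice continuously differentiable and satisfies $\Phi'\ge1/\kappa>0$. The Bradley--Terry--Luce model is $\Phi=\sigma$.

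Each user $i$ provides comparisons $(x_i^{(j)},y_i^{(j)})_{j\in[N_p]}$. All comparisons are independent, and the pairs have law $\mu=\mu_0\otimes\mu_1$, which the learner need not know. Throughout, $N_p\ge3$ and $N\ge k$.

\section{Provable Personalized RLHF via Moment Matching}\label{sec:main}

\paragraph{Reward Function Class.}
Let $\phi:\mathcal T\to\R^d$ be a known feature map, and let $\Psi$ be a class of maps $\psi:\R^d\to\R^k$. The reward classes of one user and of $N$ users are
\begin{align*}
\cG_1&=\{\langle\psi(\phi(\cdot)),\theta\rangle:\ \psi\in\Psi,\ \|\theta\|_2\le B\},\\
\cG_N&=\{(\langle\psi(\phi(\cdot)),\theta_i\rangle)_{i\in[N]}:\ \psi\in\Psi,\ \|\theta_i\|_2\le B\text{ for all }i\}.
\end{align*}
Their images under $r\mapsto f_r$ are denoted by $\cF$ and $\cF_N$. Their bracketing numbers at width $1/(NN_p)$ are $\cN_1$ and $\cN_N$ (Appendix~\ref{app:def}), and we suppose $\cN_1<\infty$. The \emph{linear class} consists of all maps $v\mapsto\omega v$ where $\omega\in\R^{k\times d}$ has orthonormal rows.

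\begin{assumption}[Realizability]\label{as:real}
Every reward in $\cG_1$ takes values in $[-R_{\max},R_{\max}]$. There are $\psi^\star\in\Psi$ and heads with $\|\theta_i^\star\|_2\le B$ such that $r_i^\star=\langle\psi^\star(\phi(\cdot)),\theta_i^\star\rangle$ for all $i\in\{0\}\cup[N]$.
\end{assumption}

Boundedness of the whole class is also used in \cite{park}, where the mean value theorem is applied to candidate rewards on $[-2R_{\max},2R_{\max}]$.

\subsection{Algorithm}

Let $m=\lfloor N_p/3\rfloor$, and fix disjoint sets $I_1,I_2,I_3\subset[N_p]$ of size $m$. Let $\bmu$ be the empirical distribution of the $Nm$ pairs $x_i^{(j)}$ with $i\in[N]$ and $j\in I_1$. Given $\delta\in(0,1]$ and $\nu\ge1$, put
\begin{equation}\label{eq:radii}
\eps^2=c_0\,\frac{N+\log(\cN_1/\delta)}{N_p},\qquad
\gamma^2=c_1\Big(\frac{\nu k}{N}\,\eps^2+\frac{\log(4N/\delta)}{N_p}\Big).
\end{equation}
The constants $c_0,c_1$, and the constant $c_2$ in Algorithm~\ref{alg}, are chosen sufficiently large in that order. They depend only on $\Phi$ and $R_{\max}$.

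The test functions are built from the single-user class:
\[
\cE=\Big\{\frac{f-f'}{2\rho}:f,f'\in\cF\Big\},\qquad
\cW_1=\{N|g|\,g':g,g'\in\cE\},\qquad
\cW_2=\{\sqrt N g:g\in\cE\}.
\]
Fix a $1/2$-net $\cU$ of the unit sphere of $\R^N$ with $|\cU|\le5^N$, and let $\clip(t)=\max\{-1,\min\{1,t\}\}$. A \emph{test of type} $b\in\{1,2\}$ is a pair $w=(u,G)\in\cU\times\cW_b$. It gives labeler $i$ the weight function
\[
w_i(x)=\clip(u_iG(x)).
\]
A test of type 1 is \emph{admissible} if $\sum_i\|w_i\|_\bmu^2\le3\eps^2$. A test of type 2 is \emph{admissible} if $\|G\|_\bmu^2\le3\eps^2$. Finally, let $M=\rho+\kappa$, which bounds the linearized labels in Step 2 below.

\begin{algorithm}[h]
\caption{Personalized RLHF via Moment Matching and Debiasing}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the comparisons, $\delta\in(0,1]$, $\nu\ge1$, and reference trajectory distributions $\mu_{i,\rf}$.
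\STATE \textbf{1. Pilot.} Choose $\tilde\bff\in\cF_N$ that minimizes, to within $\eps^2$, the supremum of $|S_1(w,\bff)|$ over admissible tests of type 1, where
\[
S_1(w,\bff)=\sum_{i\in[N]}\Big(\bmu[w_i\Phi(f_i)]-\frac1m\sum_{j\in I_1}w_i(x_i^{(j)})\,y_i^{(j)}\Big).
\]
\STATE \textbf{2. Newton step.} For $i\in[N]$ and $j\in I_2$, with $x=x_i^{(j)}$, set
$\tilde y_i^{(j)}=\tilde f_i(x)+\dfrac{y_i^{(j)}-\Phi(\tilde f_i(x))}{\Phi'(\tilde f_i(x))}$.
\STATE \textbf{3. Representation.} Choose $\hat\bff\in\cF_N$ that minimizes, to within $\eps^2$, the supremum of $|S_2(w,\bff)|$ over admissible tests of type 2, where
\[
S_2(w,\bff)=\frac1M\sum_{i\in[N]}\Big(\bmu[w_if_i]-\frac1m\sum_{j\in I_2}w_i(x_i^{(j)})\,\tilde y_i^{(j)}\Big).
\]
Let $\hat V=\operatorname{span}\{\hat f_1,\dots,\hat f_N\}$, a space of dimension at most $k$.
\STATE \textbf{4. Personalization.} With distances measured in $\|\cdot\|_\bmu$, let $\cK=\{f\in\cF:\operatorname{dist}(f,\hat V)\le\gamma\}$, and let $\cC$ be a maximal subset of $\cK$ with pairwise distances greater than $4\gamma$. For $i\in\{0\}\cup[N]$, choose
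\[
\check f_i\in\arg\min_{f\in\cC}\ \sum_{j\in I_3}\big(y_i^{(j)}-\Phi(f(x_i^{(j)}))\big)^2 .
\]
\STATE \textbf{5. Pessimism.} Let $\cR_i=\{r\in\cG_1:\|f_r-\check f_i\|_\bmu\le c_2\gamma\}$, and choose
\[
\hat\pi_i\in\arg\max_{\pi\in\Pi}\ \inf_{r\in\cR_i}\big(J(\pi;r)-\mu_{i,\rf}[r]\big).
\]
\STATE \textbf{Output:} $(\hat\pi_i)_{i\in\{0\}\cup[N]}$.
\end{algorithmic}
\end{algorithm}

The set $\cC$ is nonempty because $0\in\cK$. It is finite because $\cK$ is bounded in the finite-dimensional space $L_2(\bmu)$. As usual, we assume that the selections are measurable and that the maximum in Step 5 is attained. An approximate maximizer only adds its optimization error to the bounds.

\subsection{Results and Analyses}

All proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[Concentrability Coefficient \cite{zhan,park}]
For user $i$ and a target policy $\pi_\tar\in\Pi$, with $0/0=0$, let
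\[
C_i(\pi_\tar)=\max\Big\{0,\ \sup_{r\in\cG_1}
\frac{\E_{\tau_0\sim\pi_\tar,\,\tau_1\sim\mu_{i,\rf}}[(f_i^\star-f_r)(\tau_0,\tau_1)]}{\|f_i^\star-f_r\|_\mu}\Big\}.
\]
\end{definition}

This is the coefficient of \cite{park}, since each component of $\cG_N$ ranges over $\cG_1$. The next quantity measures how well the labelers represent a given user.

\begin{definition}[Leverage]
Let $\Theta^\star=[\theta_1^\star,\dots,\theta_N^\star]$. The leverage of user $i\in\{0\}\cup[N]$ is
$\ell_i=\min\{\|a\|_2^2:\Theta^\star a=\theta_i^\star\}$, with $\min\emptyset=\infty$.
\end{definition}

The diversity condition of \cite{park}, with its constant written out, bounds all leverages at once.

\begin{assumption}[Diversity]\label{as:div}
$\sigma_k^2(\Theta^\star)\ge B^2N/(\nu k)$.
\end{assumption}

We first show that Step 3 estimates every linear combination of the labelers' rewards. The bound needs no diversity, and it depends on $k$ only through $\cN_1$.

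\begin{proposition}[Closeness in Operator Norm]\label{prop:op}
Under Assumption~\ref{as:real}, with probability at least $1-\delta/2$, for all $a\in\R^N$,
\[
\Big\|\sum_{i\in[N]}a_i(\hat f_i-f_i^\star)\Big\|_\mu\le c\,\|a\|_2\sqrt{\frac{N+\log(\cN_1/\delta)}{N_p}},
\]
and the same bound holds for the norm $\|\cdot\|_\bmu$.
\end{proposition}

\begin{theorem}[Expected Value Function Gap]\label{thm:main}
Let Assumption~\ref{as:real} hold, and run Algorithm~\ref{alg} with any $\delta\in(0,1]$ and $\nu\ge1$. With probability at least $1-\delta$, for all users $i\in\{0\}\cup[N]$ with $\ell_i\le\nu k/N$ and all $\pi_\tar\in\Pi$,
\begin{equation}\label{eq:main}
J(\pi_\tar;r_i^\star)-J(\hat\pi_i;r_i^\star)\le c\,C_i(\pi_\tar)
\sqrt{\frac{\nu k\log(\cN_1/\delta)}{NN_p}+\frac{\nu k+\log(N/\delta)}{N_p}} .
\end{equation}
If the guarantee is wanted for one prescribed user, the factor $N$ can be dropped from $\log(4N/\delta)$ in \eqref{eq:radii} and from $\log(N/\delta)$ in \eqref{eq:main}.
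\end{theorem}

\begin{corollary}[Labelers and a New Human User]\label{cor}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:div}, the bound \eqref{eq:main} covers every labeler and the new user.
\item[(b)] With no diversity assumption, it covers at least $(1-1/\nu)N$ of the labelers.
\end{enumerate}
\end{corollary}

\begin{remark}[Sample Complexity]
Take $\nu$ constant, as in \cite{park}. Since $\cN_1\le\cN_N$, Corollary~\ref{cor}(a) is never worse than \eqref{eq:old} in its dependence on $k$, $N$, $N_p$, $\Psi$ and $\delta$. Once $N\ge\log\cN_1$, a prescribed user has the rate $\sqrt{(k+\log(1/\delta))/N_p}$, with no further logarithm. For the linear class, a single user's reward is just a linear function of $\phi$, so $\log\cN_1\le cd\log(NN_p)$. The corresponding bound on $\log\cN_N$ is $c(dk+Nk)\log(NN_p)$. Both terms in Table~\ref{tab} therefore improve by a factor $k$. In addition, the uniform concentration assumed in \cite{park} requires $N_p\ge d$ for the linear class with full-rank covariance. Theorem~\ref{thm:main} has no such requirement.
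\end{remark}

We next show that both terms of the rate are necessary. The first term appears in the lower bounds of \cite{zhu,park}. The second is the cost of the unknown representation.

\begin{theorem}[Lower Bound for the Sub-Optimality Gap]\label{thm:lower}
Let $\Phi=\sigma$, $B=R_{\max}=1$, $\Lambda\ge1$, $N\ge2k$, $d\ge2k$ and $N_p\ge\Lambda^2k^2$. There are an MDP with $H=1$, a feature map $\phi$, and distributions $\mu_0$ and $\mu_1=\mu_{1,\rf}$ for which the conclusion below holds
\begin{enumerate}
\item[(a)] for the linear class, if $NN_p\ge\Lambda^2kd^2$;
\item[(b)] for some class with $|\Psi|\le2^d$, if $NN_p\ge\Lambda^2kd$.
\end{enumerate}
For every algorithm there is an instance that satisfies Assumption~\ref{as:real}, Assumption~\ref{as:div} with $\nu=2$, and $\sup_\pi C_1(\pi)\le\Lambda$, and on which, with probability at least $1/7$,
\[
\max_\pi J(\pi;r_1^\star)-J(\hat\pi_1;r_1^\star)\ge\frac{\Lambda}{36}\sqrt{\frac{k}{N_p}+\frac{kd}{NN_p}} .
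\]
\end{theorem}

In these ranges, for a prescribed user and constant $\delta$, Theorem~\ref{thm:main} is optimal up to a factor $\sqrt{\log(NN_p)}$. It is optimal up to a constant in case (a) when $N\ge d\log(NN_p)$, and in case (b) when $\max\{N,d\}\ge k\log(NN_p)$.

Lastly, we consider the \emph{joint maximum likelihood estimator} used in \cite{park}, which maximizes the likelihood of the labelers' comparisons over $\cG_N$.

\begin{theorem}[Sub-Optimality of Joint Maximum Likelihood]\label{thm:mle}
Let $\Phi=\sigma$, $B=R_{\max}=1$, $k\ge48$ and $N_p\ge k^2$, and let $N$ be a multiple of $k$. There is an instance with $H=1$ and $\Psi=\{\psi^\star,\psi'\}$ that satisfies Assumption~\ref{as:real}, Assumption~\ref{as:div} with $\nu=1$, and $\sup_\pi C_1(\pi)\le1$, and has the following properties.
\begin{enumerate}
\item[(a)] The joint maximum likelihood estimator selects $\psi'$ with probability at least $1-c/N$.
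\item[(b)] Every reward $r$ with representation $\psi'$ has $\|f_r-f_1^\star\|_\mu\ge k/(3\sqrt{N_p})$. Every policy that sees the state only through $\psi'$ has value gap $k/(6\sqrt{N_p})$ for user $1$.
\end{enumerate}
\end{theorem}

On the same instance, Theorem~\ref{thm:main} gives user $1$ a gap of order $\sqrt{k/N_p}$ once $N\ge k\log(NN_p)$.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Limitations}

The results are statistical, and we make no claim that Algorithm~\ref{alg} is computationally efficient. The algorithm takes $\nu$ as an input. We do not track how the constants depend on $\Phi$ and $R_{\max}$, whereas \cite{park} makes that dependence explicit. Lemma~\ref{lem:pilot} uses the reward bound for all heads in the ball, not only the true ones. For the linear class, one logarithm remains in the term $kd/(NN_p)$. We claim optimality only at the sample sizes in Theorem~\ref{thm:lower}.

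\section{Deferred Definition}\label{app:def}

\paragraph{Bracketing Number \cite{zhan,park}.}
For $n\in\{1,N\}$, an element $(r_i)_{i\in[n]}$ of $\cG_n$ determines the map $x\mapsto(\Phi(f_{r_i}(x)),1-\Phi(f_{r_i}(x)))_{i\in[n]}\in\R^{2n}$. A bracket of width $\alpha$ is a pair of maps $q\le q'$ with $\|q(x)-q'(x)\|_1\le\alpha$ for all $x$. It contains the maps that lie between $q$ and $q'$ in every coordinate. The number $\cN_n$ is the least number of brackets of width $1/(NN_p)$ that together contain all maps arising from $\cG_n$.

Keeping only the first two coordinates shows that $\cN_1\le\cN_N$. Two elements of $\cF$ in the same bracket differ by at most $\kappa/(NN_p)$ everywhere. Hence there is a set $\cF_0\subset\cF$ with
\begin{equation}\label{eq:cover}
|\cF_0|\le\cN_1,\qquad \sup_{f\in\cF}\min_{f'\in\cF_0}\|f-f'\|_\infty\le\frac{\kappa}{NN_p}.
\end{equation}
Conversely, $\Phi$ is Lipschitz on $[-\rho,\rho]$, so a uniform cover of $\cF$ yields brackets of proportional width. Covering a Euclidean ball then gives $\log\cN_1\le\log|\Psi|+ck\log(NN_p)$ for finite $\Psi$, and $\log\cN_1\le cd\log(NN_p)$ for the linear class.

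\section{Deferred Proofs in Section~\ref{sec:main}}\label{app:proofs}

Functions in $\cE$ are bounded by $1$. The sets $\cF$, $\cE$, $\cW_1$ and $\cW_2$ are closed under multiplication by scalars in $[-1,1]$. In particular, $f/\rho=(f-(-f))/(2\rho)\in\cE$ for every $f\in\cF$. For a test $w=(u,G)$, put
\[
Q(w)=\sum_{i\in[N]}\|w_i\|_\mu^2,\qquad \bar Q(w)=\sum_{i\in[N]}\|w_i\|_\bmu^2 .
\]
Since $|w_i|\le|u_i||G|$, we have $Q(w)\le\|G\|_\mu^2$.

We call the data indexed by $I_b$ \emph{block $b$}. The pilot depends only on block 1. Given block 1 and $x_i^{(j)}=x$, the linearized label $\tilde y_i^{(j)}$ is bounded by $M$ and has mean $f_i^\star(x)+\beta_i(x)$, where
\begin{equation}\label{eq:bias}
\beta_i=\frac{\Phi(f_i^\star)-\Phi(\tilde f_i)-\Phi'(\tilde f_i)(f_i^\star-\tilde f_i)}{\Phi'(\tilde f_i)},
\qquad |\beta_i|\le c\,(\tilde f_i-f_i^\star)^2 .
\end{equation}
The inequality follows from Taylor's theorem. The population versions of $S_1$ and $S_2$ are
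\[
s_1(w,\bff)=\sum_i\mu[w_i(\Phi(f_i)-\Phi(f_i^\star))],\qquad
s_2(w,\bff)=\frac1M\sum_i\mu[w_i(f_i-f_i^\star-\beta_i)].
\]

\subsection{Proof of Proposition~\ref{prop:op}}

\begin{lemma}[Uniform Deviations]\label{lem:dev}
If $c_0$ is large enough, the following hold with probability at least $1-\delta/2$, on an event determined by blocks 1 and 2.
\begin{enumerate}
\item[(a)] For all $g\in\cE$, we have $\big|\|g\|_\bmu^2-\|g\|_\mu^2\big|\le\frac12\|g\|_\mu^2+\eps^2/N$.
\item[(b)] Every test with $\|G\|_\mu\le\eps$ is admissible. Every admissible test of type 2 has $\|G\|_\mu^2\le8\eps^2$.
\item[(c)] For $b\in\{1,2\}$, all admissible tests $w$ of type $b$, and all $\bff\in\cF_N$, we have $|S_b(w,\bff)-s_b(w,\bff)|\le17\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|v|\le1$ we have $\exp(v)\le1+v+v^2$. So any random variable with $|X|\le1$ satisfies
\begin{equation}\label{eq:mgf}
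\E\exp(X)\le\exp(\E X+\E X^2).
\end{equation}
By Markov's inequality, independent variables with $|X_j|\le1$ then satisfy, with probability at least $1-2\exp(-t)$,
\begin{equation}\label{eq:bern}
\Big|\sum_j(X_j-\E X_j)\Big|\le\sum_j\E X_j^2+t.
\end{equation}

\noindent\textbf{Step 1: Discrete objects.}
Call an element of $\cE$, or a test, \emph{discrete} if it is built from members of the set $\cF_0$ in \eqref{eq:cover}. There are at most $\cN_1^2$ discrete elements of $\cE$, and at most $5^N\cN_1^4$ discrete tests of each type. For type 1, write $q_f=\Phi(f)$ and $Y_{ij}=y_i^{(j)}$. For type 2, write $q_f=f/M$ and $Y_{ij}=\tilde y_i^{(j)}/M$. All of these are bounded by $1$. For discrete $g$, discrete $w$ of type $b$, $i\in[N]$ and $f\in\cF_0$, consider the inequalities
\begin{align}
|(\bmu-\mu)[g^2]|&\le\tfrac12\|g\|_\mu^2+2t/(Nm),\label{eq:d1}\\
|(\bmu-\mu)[w_i^2]|&\le\tfrac12\|w_i\|_\mu^2+2t/(Nm),\label{eq:d2}\\
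|(\bmu-\mu)[w_iq_f]|&\le\|w_i\|_\mu^2+t/(Nm),\label{eq:d3}\\
\Big|\frac1m\sum_{i\in[N]}\sum_{j\in I_b}\big(w_i(x_i^{(j)})Y_{ij}-\E[w_i(x_i^{(j)})Y_{ij}]\big)\Big|&\le Q(w)+t/m.\label{eq:d4}
\end{align}
The first three follow from \eqref{eq:bern}, applied to $g^2/2$, $w_i^2/2$ and $w_iq_f$ on the $Nm$ pooled pairs. The last follows from \eqref{eq:bern} on block $b$. For $b=2$, this application and the expectation in \eqref{eq:d4} are conditional on block 1.

There are at most $7N5^N\cN_1^5$ inequalities. They all hold with probability at least $1-\delta/2$ if
\[
t=\log(28N5^N\cN_1^5/\delta)\le6\big(N+\log(\cN_1/\delta)\big).
\]
Each instance of \eqref{eq:d3} involves one function $f$. We may therefore sum it over $i$ with a different $f_i$ for each $i$, at no further cost in probability. For discrete $w$ and all $\bff\in(\cF_0)^N$, this gives
\begin{equation}\label{eq:disc}
|\bar Q(w)-Q(w)|\le\tfrac12Q(w)+2t/m,\qquad |S_b(w,\bff)-s_b(w,\bff)|\le2Q(w)+2t/m .
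\end{equation}

\noindent\textbf{Step 2: General objects.}
Replace each member of $\cF$ that occurs in $g$, $w$ or $\bff$ by a nearest point of $\cF_0$. In the uniform norm, this moves $g$ and each $q_{f_i}$ by at most $c/(NN_p)$, and it moves $G$ by at most $c/N_p$. Since $\|u\|_1\le\sqrt N$, the changes in $w_1,\dots,w_N$ sum to at most $c\sqrt N/N_p$. The functions $g$, $w_i$, $q_{f_i}$ and the variables $Y_{ij}$ are bounded by $1$. Hence both sides of \eqref{eq:d1} change by at most $c/(NN_p)$, and both sides of each inequality in \eqref{eq:disc} change by at most $c\sqrt N/N_p$. As $m\ge N_p/5$, a large enough $c_0$ gives (a). It also gives, for all tests and all $\bff\in\cF_N$,
\begin{equation}\label{eq:gen}
|\bar Q(w)-Q(w)|\le\tfrac12Q(w)+\eps^2,\qquad |S_b(w,\bff)-s_b(w,\bff)|\le2Q(w)+\eps^2 .
\end{equation}

\noindent\textbf{Step 3: Admissibility.}
For $G\in\cW_2$, part (a) gives $\big|\|G\|_\bmu^2-\|G\|_\mu^2\big|\le\frac12\|G\|_\mu^2+\eps^2$. This inequality and the first one in \eqref{eq:gen} imply (b). They also show that $Q(w)\le8\eps^2$ for admissible tests of either type. The second inequality in \eqref{eq:gen} now gives (c).
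\end{proof}

For the rest of this subsection we work on the event of Lemma~\ref{lem:dev}.

\begin{lemma}[Removing the Clipping]\label{lem:unclip}
Let $A_1,\dots,A_N$ be functions bounded by $2$. Suppose that $|\sum_i\mu[w_iA_i]|\le K\eps^2$ for all admissible tests of type $b$. Then for all $a\in\R^N$ and $G\in\cW_b$,
\[
\Big|\sum_ia_i\,\mu[GA_i]\Big|\le(2K+1)\,\|a\|_2\,\eps\,(\|G\|_\mu+\eps).
\]
\end{lemma}

\begin{proof}
Let $\lambda=\eps/(\|G\|_\mu+\eps)\in(0,1]$. Then $\lambda G\in\cW_b$ and $\|\lambda G\|_\mu\le\eps$. By Lemma~\ref{lem:dev}(b), the test $(u,\lambda G)$ is admissible for every $u\in\cU$. Since $|v-\clip(v)|\le v^2/4$ for all real $v$,
\[
\lambda\Big|\sum_iu_i\,\mu[GA_i]\Big|\le K\eps^2+2\sum_i\frac{u_i^2\|\lambda G\|_\mu^2}{4}\le\Big(K+\frac12\Big)\eps^2 .
\]
The norm of a linear functional on $\R^N$ is at most twice its largest absolute value on the $1/2$-net $\cU$. Dividing by $\lambda$ proves the claim.
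\end{proof}

The next lemma handles the nonlinear link.

\begin{lemma}[Squared Errors of the Pilot]\label{lem:pilot}
For every unit vector $u\in\R^N$ and every $G\in\cW_2$,
\[
\sum_i|u_i|\,\mu\big[|G|\,(\tilde f_i-f_i^\star)^2\big]\le142\,\kappa\rho\,\eps\,(\|G\|_\mu+\eps).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Errors in the probabilities.}
Let $D_i=\Phi(\tilde f_i)-\Phi(f_i^\star)$. We have $\bff^\star\in\cF_N$ and $s_1(w,\bff^\star)=0$. So $|S_1(w,\bff^\star)|\le17\eps^2$ for all admissible tests of type 1. By the choice of the pilot, $|S_1(w,\tilde\bff)|\le18\eps^2$ for these tests, and hence $|\sum_i\mu[w_iD_i]|=|s_1(w,\tilde\bff)|\le35\eps^2$. Lemma~\ref{lem:unclip} gives
\begin{equation}\label{eq:prob}
\Big|\sum_ia_i\,\mu[G'D_i]\Big|\le71\,\|a\|_2\,\eps\,(\|G'\|_\mu+\eps)
\qquad\text{for all }a\in\R^N,\ G'\in\cW_1 .
\end{equation}

\noindent\textbf{Step 2: Multiplication by rewards.}
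Take any $\bff\in\cF_N$, with representation $\psi$ and heads $\theta_i$. Put $z(x)=B\big(\psi(\phi(\tau_0))-\psi(\phi(\tau_1))\big)$ and $\vartheta_i=\theta_i/B$, so that $f_i=\sum_{l\in[k]}\vartheta_{il}z_l$. For every unit vector $\vartheta$, the function $\langle z,\vartheta\rangle$ belongs to $\cF$. Therefore each coordinate $z_l$ belongs to $\cF$, and $\|z(x)\|_2\le\rho$ for all $x$.

Write $G=\sqrt Ng$ with $g\in\cE$. For $l\in[k]$, define
\[
G_l=\sqrt k\,|G|\,\frac{z_l}{\rho}=N|g|\cdot\sqrt{\frac kN}\,\frac{z_l}{\rho},
\qquad a^{(l)}=(|u_i|\vartheta_{il})_{i\in[N]} .
\]
Since $k\le N$, we have $G_l\in\cW_1$. Also $\sum_l\|G_l\|_\mu^2\le k\|G\|_\mu^2$ and $\sum_l\|a^{(l)}\|_2^2\le1$. By \eqref{eq:prob} and the Cauchy--Schwarz inequality over $l$,
\begin{align}
\Big|\sum_i|u_i|\,\mu\big[|G|f_iD_i\big]\Big|
&=\frac{\rho}{\sqrt k}\Big|\sum_l\sum_ia_i^{(l)}\mu[G_lD_i]\Big|\notag\\
&\le\frac{71\rho\,\eps}{\sqrt k}\sum_l\|a^{(l)}\|_2(\|G_l\|_\mu+\eps)
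\le71\rho\,\eps\,(\|G\|_\mu+\eps).\label{eq:schur}
\end{align}

\noindent\textbf{Step 3: Monotonicity.}
Since $\Phi'\ge1/\kappa$, we have $(\tilde f_i-f_i^\star)^2\le\kappa(\tilde f_iD_i-f_i^\star D_i)$ pointwise. Multiply by $|u_i||G|$, integrate, and sum over $i$. Then apply \eqref{eq:schur} with $\bff=\tilde\bff$ and with $\bff=\bff^\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:op}]
Let $w=(u,G)$ be an admissible test of type 2, so that $\|G\|_\mu\le\sqrt8\,\eps$. By \eqref{eq:bias} and Lemma~\ref{lem:pilot},
\[
|s_2(w,\bff^\star)|\le\frac1M\sum_i|u_i|\,\mu\big[|G||\beta_i|\big]\le c\eps^2 .
\]
Lemma~\ref{lem:dev}(c) gives $|S_2(w,\bff^\star)|\le c\eps^2$ for all such tests. By the choice of $\hat\bff$, we get $|S_2(w,\hat\bff)|\le c\eps^2$, and hence $|s_2(w,\hat\bff)|\le c\eps^2$. Put $A_i=(\hat f_i-f_i^\star)/M$, which is bounded by $2$. Then
\[
\Big|\sum_i\mu[w_iA_i]\Big|=|s_2(w,\hat\bff)-s_2(w,\bff^\star)|\le c\eps^2,
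\]
so Lemma~\ref{lem:unclip} applies with $b=2$.

Fix a unit vector $a$. The functions $\hat f_i$ share one representation and $\|a\|_1\le\sqrt N$, so $\sum_ia_i\hat f_i\in\sqrt N\cF$. The same holds for $\sum_ia_if_i^\star$. Thus $G=\sum_ia_i(\hat f_i-f_i^\star)/(2\rho)$ belongs to $\cW_2$. With this $a$ and $G$, Lemma~\ref{lem:unclip} reads
\[
\frac{2\rho}{M}\|G\|_\mu^2\le c\,\eps\,(\|G\|_\mu+\eps).
\]
It follows that $\|G\|_\mu\le c\eps$, and Lemma~\ref{lem:dev}(a) gives $\|G\|_\bmu\le c\eps$. The claim for general $a$ follows by scaling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on blocks 1 and 2, and suppose that the event of Lemma~\ref{lem:dev} holds. Then $\bmu$ and $\cC$ are fixed, and the conclusion of Proposition~\ref{prop:op} holds. We may take $c_0\ge1$ and $c_1\ge5$, so that
\begin{equation}\label{eq:gam}
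\gamma^2\ge\eps^2/N,\qquad m\gamma^2\ge k+\log(4N/\delta).
\end{equation}
By Lemma~\ref{lem:dev}(a), for all $f,f'\in\cF$,
\begin{equation}\label{eq:equiv}
\|f-f'\|_\mu\le\sqrt2\,\|f-f'\|_\bmu+3\rho\gamma,\qquad
\|f-f'\|_\bmu\le\sqrt2\,\|f-f'\|_\mu+3\rho\gamma .
\end{equation}
Fix a user $i$ with $\ell_i\le\nu k/N$.

\medskip\noindent\textbf{Step 1: The set $\cC$ has a good element and small local size.}
There is $a\in\R^N$ with $f_i^\star=\sum_{i'\in[N]}a_{i'}f_{i'}^\star$ and $\|a\|_2^2\le\nu k/N$. By Proposition~\ref{prop:op}, the $\bmu$-distance from $f_i^\star$ to $\hat V$ is at most $c\eps\sqrt{\nu k/N}$. This is at most $\gamma$ if $c_1$ is large enough. So $f_i^\star\in\cK$, and by maximality some $f^\circ\in\cC$ has $\|f^\circ-f_i^\star\|_\bmu\le4\gamma$.

Project $\cC$ orthogonally onto $\hat V$ in $L_2(\bmu)$. Each point moves by at most $\gamma$, so the images are more than $2\gamma$ apart. Projection does not increase distances, and $\dim\hat V\le k$. Comparing volumes of balls in $\hat V$ gives
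\begin{equation}\label{eq:count}
\big|\{f\in\cC:\|f-f_i^\star\|_\bmu\le t\gamma\}\big|\le(t+1)^k\qquad\text{for all }t>0 .
\end{equation}

\noindent\textbf{Step 2: Least squares on block 3.}
For $f\in\cF$ and a fresh comparison $(x,y)$ of user $i$, let
\[
X_f=(y-\Phi(f(x)))^2-(y-\Phi(f_i^\star(x)))^2,\qquad h(f)=\|\Phi(f)-\Phi(f_i^\star)\|_\mu^2 .
\]
Then $|X_f|\le1$, $\E X_f=h(f)$ and $\E X_f^2\le4h(f)$. By \eqref{eq:mgf},
\[
\E\exp(X_f/8)\le\exp(3h(f)/16),\qquad \E\exp(-X_f/8)\le\exp(-h(f)/16).
\]
If $\check f_i=f$, then the sum of $X_{f^\circ}-X_f$ over user $i$'s third block is nonnegative. Apply Markov's inequality to the exponential of $1/16$ times this sum, and then the Cauchy--Schwarz inequality. This gives
\[
\Pr(\check f_i=f)\le\exp\Big(\frac{m}{32}\big(3h(f^\circ)-h(f)\big)\Big).
\]
By \eqref{eq:equiv}, $h(f^\circ)\le c\gamma^2$. If $\|f-f_i^\star\|_\bmu\ge t\gamma$ with $t\ge3\rho$, then \eqref{eq:equiv} also gives $h(f)\ge(t-3\rho)^2\gamma^2/(2\kappa^2)$. So we can choose an integer $c_2\ge2$ such that, for $t\ge c_2$, each such $f$ has $\Pr(\check f_i=f)\le\exp(-2tm\gamma^2)$.

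Now sum over the shells $t\gamma\le\|f-f_i^\star\|_\bmu<(t+1)\gamma$, for integers $t\ge c_2$. Using \eqref{eq:count}, \eqref{eq:gam} and $t+2\le\exp(t)$, we obtain
\[
\Pr\big(\|\check f_i-f_i^\star\|_\bmu\ge c_2\gamma\big)
\le\sum_{t\ge c_2}(t+2)^k\exp(-2tm\gamma^2)
\le\frac{\delta}{4N}\sum_{t\ge2}\exp(-tk)\le\frac{\delta}{4N}.
\]
There are at most $N+1\le2N$ users. Including the failure probability of Lemma~\ref{lem:dev}, we conclude that with probability at least $1-\delta$, every user with $\ell_i\le\nu k/N$ has $r_i^\star\in\cR_i$. For such a user, the triangle inequality and \eqref{eq:equiv} give $\|f_r-f_i^\star\|_\mu\le c\gamma$ for all $r\in\cR_i$.

\medskip\noindent\textbf{Step 3: Pessimism.}
This step is as in \cite{zhan,park}. Put $U(\pi;r)=J(\pi;r)-\mu_{i,\rf}[r]$. Since $r_i^\star\in\cR_i$,
\[
U(\hat\pi_i;r_i^\star)\ge\inf_{r\in\cR_i}U(\hat\pi_i;r)\ge\inf_{r\in\cR_i}U(\pi_\tar;r).
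\]
Therefore
\[
J(\pi_\tar;r_i^\star)-J(\hat\pi_i;r_i^\star)
\le\sup_{r\in\cR_i}\big(U(\pi_\tar;r_i^\star)-U(\pi_\tar;r)\big)
\le C_i(\pi_\tar)\sup_{r\in\cR_i}\|f_i^\star-f_r\|_\mu .
\]
The right side is at most $c\,C_i(\pi_\tar)\gamma$, and \eqref{eq:radii} turns this into \eqref{eq:main}. The factor $N$ in $\log(4N/\delta)$ was used only for the union bound over users, so it can be dropped for one prescribed user.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The matrix $\Theta^\star$ has rank $k$, so $\ell_i=\theta_i^{\star\top}(\Theta^\star\Theta^{\star\top})^{-1}\theta_i^\star\le B^2/\sigma_k^2(\Theta^\star)\le\nu k/N$.

(b) Let $P$ be the orthogonal projection onto the row space of $\Theta^\star$. For $i\in[N]$, the shortest solution of $\Theta^\star a=\Theta^\star e_i$ is $Pe_i$. So $\sum_{i\in[N]}\ell_i=\operatorname{tr}P\le k$, and at most $N/\nu$ labelers have $\ell_i>\nu k/N$.
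\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Step 1: The environment.}
Take states $[d]$ and actions $\{0,1\}$, with $\phi(s,1)=e_s$ and $\phi(s,0)=0$. Split the states into $\cB_1=[k]$ and $\cB_2=[d]\setminus[k]$. The initial distribution $p$ gives mass $1/2$ to each part and is uniform within it. Under $\mu_0$, action $1$ is played with probability $\Lambda^{-2}$. Under $\mu_1$, action $0$ is always played.

Every reward used below vanishes on action $0$. For a difference $\xi$ of two such rewards and any policy $\pi$,
\begin{equation}\label{eq:conc}
\E_{\tau\sim\pi}[\xi(\tau)]-\mu_1[\xi]\le\Big(\sum_sp_s\,\xi(s,1)^2\Big)^{1/2}=\Lambda\|f_\xi\|_\mu .
\end{equation}
Hence $C_1(\pi)\le\Lambda$. We always take $\theta_0^\star=0$.

\medskip\noindent\textbf{Step 2: Assouad's argument.}
Let $\cB$ be $\cB_1$ or $\cB_2$, and let $\Delta=\Lambda\sqrt{|\cB|/(nN_p)}$ for some $n\ge1$. Consider instances indexed by $v\in\{\pm1\}^{\cB}$ of the following form. A fixed set of at most $n$ users, including user $1$, has $r_i^\star(s,1)=\Delta v_s$ for $s\in\cB$, and no other reward value depends on $v$.

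The Kullback--Leibler divergence between the Bernoulli laws with means $\sigma(\Delta)$ and $\sigma(-\Delta)$ is $\Delta\tanh(\Delta/2)\le\Delta^2/2$. So if $v$ and $v'$ differ only at $s$, the divergence between the two laws of the data is at most
\[
nN_p\cdot\frac{1}{2|\cB|\Lambda^2}\cdot\frac{\Delta^2}{2}=\frac14 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The optimal actions at $s$ differ under $v$ and $v'$. Thus the two expected probabilities that $\hat\pi_1$ plays the wrong action at $s$ sum to at least $1/2$.

Let $X\in[0,\Delta/2]$ be the part of user $1$'s gap incurred on $\cB$. Averaging over $v$ shows that $\E_vX\ge\Delta/8$ for some $v$. For this $v$, we get $\Pr(X\ge\Delta/16)\ge(1/8-1/16)/(1/2-1/16)=1/7$.

\medskip\noindent\textbf{Step 3: An unknown head.}
Take $\cB=\cB_1$, $n=1$, $\omega=[I_k,\ 0]$ and $\theta_1^\star=\Delta v$. Then $\|\theta_1^\star\|_2^2=\Lambda^2k^2/N_p\le1$. Let the other labelers' heads cycle through $e_1,\dots,e_k$. Then $\sigma_k^2(\Theta^\star)\ge\lfloor(N-1)/k\rfloor\ge N/(2k)$. In this family, $\Delta^2=\Lambda^2k/N_p$.

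\medskip\noindent\textbf{Step 4: An unknown representation.}
Take $\cB=\cB_2$ and $n=2N/k$. Let the labelers' heads cycle through $e_1,\dots,e_k$, starting with $\theta_1^\star=e_1$. At most $n$ users have head $e_1$, and $\sigma_k^2(\Theta^\star)\ge N/(2k)$. Let $\omega_v$ have first row $\alpha e_1+\Delta\sum_{s\in\cB_2}v_se_s$ and remaining rows $e_2,\dots,e_k$.

In case (a) we have $(d-k)\Delta^2\le1$, and the choice $\alpha=\sqrt{1-(d-k)\Delta^2}$ makes the rows orthonormal. In case (b) we have $\Delta\le1$. There we take $\alpha=1$, and let $\Psi$ consist of $[I_k,\ 0]$ and the matrices $\omega_v$, so that $|\Psi|=2^{d-k}+1\le2^d$. In both cases every matrix in the class has columns of norm at most $1$, so Assumption~\ref{as:real} holds. In this family, $\Delta^2\ge\Lambda^2kd/(4NN_p)$.

Use whichever of the two families has the larger $\Delta$. Since $\max\{A,A'/4\}\ge(A+A')/5$ for $A,A'\ge0$, and $16\sqrt5\le36$, the theorem follows.
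\end{proof}

\subsection{Proof of Theorem~\ref{thm:mle}}

\begin{proof}
Let the state $s=(l,\chi)$ be uniform on $[k]\times\{\pm1\}$, let the actions be $\{0,1\}$, and let $\phi$ be injective. Action $1$ is played under $\mu_0$, and action $0$ under $\mu_1=\mu_{1,\rf}$. Put $\Delta=k/(3\sqrt{N_p})\le1/3$. Both representations vanish on action $0$, and
\[
\psi^\star(\phi(s,1))=\Delta\chi\,e_1,\qquad \psi'(\phi(s,1))=\Delta\,e_l .
\]
Each of $e_1,\dots,e_k$ is the head of $N/k$ labelers, with $\theta_1^\star=e_1$, and $\theta_0^\star=0$. Assumptions~\ref{as:real} and~\ref{as:div} hold with $\nu=1$. The argument for \eqref{eq:conc} gives $C_1(\pi)\le1$.

\medskip\noindent\textbf{Part (b).}
We have $f_1^\star=\Delta\chi$, which is orthogonal to every function of $l$. So every reward built on $\psi'$ has error at least $\Delta$. The optimal value for user $1$ is $\Delta/2$, and a policy that ignores $\chi$ has value $0$.

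\medskip\noindent\textbf{Part (a).}
Fix a labeler $i$. Let $(l_j,\chi_j)$ be the state of $\tau_0$ in the $j$-th comparison, and let $\eta_j=2y_i^{(j)}-1$. We measure log-likelihoods relative to fair coin flips. For a fixed representation, the heads are optimized separately.

Under $\psi^\star$, any head models the variables $\eta_j\chi_j$ as i.i.d.\ signs. Put $Z=\sum_j\eta_j\chi_j$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so the maximized log-likelihood is at most $L_i^\star=Z^2/N_p$. If $\theta_i^\star=e_1$, then $(\E Z)^2=N_p^2\tanh^2(\Delta/2)\le N_pk^2/36$. Otherwise $\E Z=0$. Since $\operatorname{Var}Z\le N_p$,
\[
\frac1N\sum_i\E L_i^\star\le1+\frac{k}{36}.
\]
With $Z'=Z-\E Z$, we have $\E Z'^4\le3N_p^2+4N_p$. Hence
\[
\operatorname{Var}L_i^\star\le\frac{8(\E Z)^2N_p+2\E Z'^4}{N_p^2}\le\frac{k^2}{4}+14\le k^2 .
\]

Under $\psi'$, put $Z_l=\sum_j\eta_j\mathbf 1\{l_j=l\}$, and use the head with coordinates $\operatorname{sign}(Z_l)/\sqrt k$. Since $\log(2\sigma(t))\ge t/2-t^2/8$, the maximized log-likelihood is at least
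\[
L_i'=\frac{\Delta}{2\sqrt k}\sum_l|Z_l|-\frac{k}{72}.
\]
For every labeler, $\eta_j$ is a fair sign given $l_j$, because $\chi_j$ is symmetric. So $\E Z_l^2=N_p/k$ and $\E Z_l^4\le4(N_p/k)^2$. H\"older's inequality gives $\E|Z_l|\ge(\E Z_l^2)^{3/2}/(\E Z_l^4)^{1/2}\ge\frac12\sqrt{N_p/k}$. Therefore
\[
\E L_i'\ge\frac{k}{12}-\frac{k}{72}=\frac{5k}{72},\qquad
\operatorname{Var}L_i'\le\frac{\Delta^2}{4}\sum_l\E Z_l^2=\frac{k^2}{36}.
\]

The variables $L_i'-L_i^\star$ are independent across labelers, and each has variance at most $3k^2$. Their average has mean at least $k/24-1\ge k/48$. By Chebyshev's inequality, the average is positive with probability at least $1-3\cdot48^2/N$. On this event the estimator selects $\psi'$.
\end{proof}

\begin{remark}
The two additional assumptions of \cite{park}, read with respect to the sampling distribution, do not exclude this example. Uniform concentration holds for large $N_p$, because there are only $2k$ states. Uniqueness asks that if diverse heads on one representation are matched by heads on another with mean squared error $\varepsilon$, then the features agree up to rotation with squared error $O(k\varepsilon)$. Here the two spans are orthogonal, and both feature vectors have norm $\Delta$ on action $1$. So $\varepsilon=\Omega(\Delta^2/k)$, while the features differ by at most $2\Delta$.
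\end{remark}

\end{document}
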